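# Exact resilience, negations, and the complexity of learning juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function is $d$-resilient if it is balanced and stays balanced whenever $d$ of its inputs are fixed. No monotone function is even $1$-resilient. Yet Dachman-Soled, Feldman, Tan, Wan and Wimmer showed that monotone functions can be *approximately* resilient to order nearly $\sqrt n$. We determine how much monotonicity must be given up to make resilience exact. The least number of NOT gates in a circuit for a $d$-resilient function is
$$\max\{0,\tfrac32\log d-\tfrac12\log n\}\pm O(1).$$
A single NOT gate allows order $\Theta(n^{1/3})$ and no more. For $d=o(n^{1/3})$, it suffices to take a monotone set and delete a monotone subset of measure $o(1)$.

These results follow from a tight tradeoff between the order, the density and the alternation of correlation immune functions. The tradeoff also determines the statistical query complexity of learning $k$-juntas with $t\ge1$ negations, without noise, to error $\varepsilon$. For $k=O(\log n)$ it is $n^{\Theta(D)}$, where $D=\min\{k,(4^tk\log^2(1/\varepsilon))^{1/3}\}$. The exponent previously known to be achievable was $O(2^t\sqrt k/\varepsilon)$.

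## 1 Introduction

Monotonicity and resilience pull in opposite directions. Every relevant variable of a monotone function is correlated with its output, so monotone juntas are easy to learn. No small set of variables carries any information about the output of a resilient function, so resilient juntas are hard for statistical query (SQ) algorithms.

Dachman-Soled, Feldman, Tan, Wan and Wimmer [DFTWW15] found that the two properties can nearly coexist. They proved that some monotone function is within $\ell_1$ distance $\alpha$ of a bounded real-valued function that is resilient to order $\Omega(\alpha\sqrt n/\log n)$. They also gave an explicit monotone function within distance $o(1)$ of a *Boolean* resilient function, of order $2^{\Omega(\sqrt{\log n}/\log\log n)}$. As a consequence, a little adversarial noise makes monotone juntas hard to learn.

These theorems limit how much the monotone function is changed, but they put no limit on the form of the change. In this work we ask how far they can be strengthened in that direction:

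> *How nearly monotone can the resilient function itself be?*

We use the classical measure of non-monotonicity, which is the number of NOT gates in an AND/OR/NOT circuit of unrestricted size. We answer the question for every order of resilience.

### 1.1 Exact resilience and negations

Call $g:\{0,1\}^n\to\{0,1\}$ *$d$-immune* (correlation immune of order $d$) if $\hat g(S)=0$ whenever $1\le|S|\le d$. Its *density* is $\mathbb E[g]$. Thus a $d$-resilient function is a $d$-immune function of density $1/2$.

**Theorem 1.1.** *For $1\le d<n$, the least number of NOT gates in a circuit computing a $d$-resilient Boolean function of $n$ variables is $\max\{0,\frac32\log d-\frac12\log n\}\pm O(1)$.*

So at order $n^{1/2-o(1)}$, approximate resilience needs no negations, while exact resilience needs $(\frac14-o(1))\log n$ of them.

By a theorem of Markov, the number of negations is determined up to an additive constant by the *alternation* $\mathrm{alt}(g)$. This is the largest number of times that $g$ changes value along an increasing chain. We determine the least possible alternation up to a constant factor, for biased functions as well as balanced ones.

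**Theorem 1.2.** *There is a universal constant $K$ such that, for $1\le d\le n$, every $d$-immune function $g$ of density $0<\mu\le1/2$ satisfies*
$$\mathrm{alt}(g)\ \ge\ \frac{d^{3/2}}{K\sqrt n\,\log(1/\mu)}.$$

Informally, polynomials of degree $d$ can probe a window of about $\sqrt{dn}$ levels of the cube. Throughout that window, a $d$-immune function must change value about once every $(n/d)\log(1/\mu)$ levels. The bound is the ratio of these two lengths.

Call a subset of the cube *convex* if it contains $y$ whenever it contains $x$ and $z$ and $x\le y\le z$. The indicator of a convex set has the form $f_1\wedge\neg f_2$ with $f_1,f_2$ monotone, so it needs at most one NOT gate. A union of $m$ convex sets has alternation at most $2m$. The next theorem therefore matches Theorem 1.2. We have not tried to optimize its constants.

**Theorem 1.3.** *Let $c_0=10^{-10}$, let $n$ be sufficiently large, and let $d,\lambda$ be integers in $[1,c_0n]$. There is a $d$-immune function of density $2^{-\lambda}$ whose support is a union of at most*
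$$\left\lceil\frac{10^5\,d^{3/2}}{\lambda\sqrt n}\right\rceil$$
*convex sets.*

We first use a random construction to make the low-degree Fourier coefficients small. The main task is to make them exactly zero without destroying convexity. We do this by changing a set of boundary points, and then correcting the remaining integer error on a specially prepared antichain.

The functions we construct can also be made close to monotone in Hamming distance.

**Theorem 1.4.** *Let $n$ be sufficiently large and let $\log n\le d\le c_0n$.*

1. *The bound of Theorem 1.1 is attained by a $d$-resilient function that differs from a monotone function on an $O(d\sqrt{(\log n)/n})$ fraction of the inputs.*
2. *If $d\le10^{-4}n^{1/3}$, then there are monotone Boolean functions $f_2\le f_1$ such that $f_1-f_2$ is $d$-resilient and $\mathbb E[f_2]=O(d^{3/2}/\sqrt n)$.*

### 1.2 Learning juntas with few negations

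A $k$-junta is a function of $n$ variables that depends on at most $k$ of them. Monotone $k$-juntas can be learned exactly in time $2^{O(k)}\mathrm{poly}(n)$. The main application in [DFTWW15] is that this advantage does not survive noise. We show that it does not survive one negation either, even without noise, and we determine how much of it remains.

**Theorem 1.5.** *Let $t\ge1$ and $0<\varepsilon\le1/4$, and put*
$$D=\min\Big\{k,\ \big(4^t\,k\log^2(1/\varepsilon)\big)^{1/3}\Big\}.$$
*Consider learning $k$-juntas computable with at most $t$ NOT gates, to error $\varepsilon$, under the uniform distribution.*

1. *There is an SQ algorithm with complexity and running time $2^{O(k)}n^{O(D)}$.*
2. *If $k_0\le k\le n^{1/3}$, where $k_0$ is a universal constant, then every SQ algorithm has complexity $n^{\Omega(D)}$.*

The bounds match whenever $k=O(D\log n)$, which includes the standard setting $k=O(\log n)$. With one negation and constant error, the complexity is $n^{\Theta(k^{1/3})}$. With one negation and error $2^{-\Omega(k)}$, it is $n^{\Theta(k)}$, as for arbitrary juntas. The dependence on $\varepsilon$ comes from the dependence on density in Theorems 1.2 and 1.3.

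### 1.3 Related work

Blais, Canonne, Oliveira, Servedio and Tan [BCOST15] studied the learning of circuits with $t$ negations. Their influence bound, combined with the low-degree algorithm, learns the class in Theorem 1.5 in time $n^{O(2^t\sqrt k/\varepsilon)}$. Their lower bounds count membership queries. For functions of $k$ variables these bounds are at most $2^k$, so they do not address the exponent of $n$. Negations in cryptographic primitives are studied in [GMOR15].

The closest precedent for Theorem 1.2 is due to Chen, Guo, Li, Lin and Sun [CGLLS22]. They distinguish functions of alternation $a$ from random functions in time $\exp(\tilde O(n^{1/3}a^{2/3}))$, by finding a slice of the cube on which the function is concentrated on low degrees. Our exponent for constant density therefore appears in their work, as does the idea of spreading the alternations over a window of levels. However, low degree on a slice does not by itself limit resilience: parity is constant on every slice. Our proof uses polynomial weights in place of a single slice, and it uses subcubes to obtain the logarithmic dependence on density. Windows of width $\sqrt{dn}$ also arise in the study of $d$-wise uniform distributions [BHLV19].

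Our construction adapts several known ideas.

- The random labeling in Section 3.2 is a continuous version of the random DNFs of Talagrand [Tal96] and of Blum, Burch and Langford [BBL98].
- Duality and hypercontractivity are used to obtain exact bounded independence in [AH11, OZ18].
- Rounding at a vertex of a polytope goes back at least to Beck and Fiala [BF81].
- The last correction combines the absorbing method [RRS06] with signed configurations of the kind used for integral designs [GJ73].

Kuperberg, Lovett and Peled [KLP17] give a different general method for constructing orthogonal arrays, without constraints from the order on the cube.

Given the structural theorems, our algorithm follows the scheme of Mossel, O'Donnell and Servedio [MOS04]. Our SQ lower bound follows the orthogonality argument of [BFJKMR94, DFTWW15].

### 1.4 Preliminaries

We write $\log$ for the base-2 logarithm. The cube $\{0,1\}^n$ carries the uniform measure and the coordinatewise order. We write $|x|$ for Hamming weight, and a *level* is the set of points of a given weight. The characters are $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and $h^{\le d}=\sum_{|S|\le d}\hat h(S)\chi_S$.

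We use two standard facts from [O'D14].

- If $y$ is obtained from $x$ by flipping each bit independently with probability $(1-\rho)/2$, then $\mathbb E[\chi_S(y)\mid x]=\rho^{|S|}\chi_S(x)$.
- (Bonami's inequality.) If $p$ has degree at most $d$, then $\mathbb E[p^4]\le9^d\,\mathbb E[p^2]^2$.

Let $\mathrm{dec}(g)$ be the largest number of changes from $1$ to $0$ along an increasing chain.

**Theorem 1.6** (Markov [Mar58]). *The least number of NOT gates in a circuit for $g$ is $\lceil\log(\mathrm{dec}(g)+1)\rceil$.*

Hence a function with $t$ NOT gates has alternation less than $2^{t+1}$. Also, a union of at most $2^t-1$ convex sets can be computed with $t$ NOT gates, since a chain meets each convex set in an interval.

A *statistical query* [Kea98] to a target $g$ consists of a function $\phi:\{0,1\}^n\times\{0,1\}\to[-1,1]$ and a tolerance. A valid answer is any number within that tolerance of $\mathbb E[\phi(x,g(x))]$. An algorithm has *complexity* $q$ if it makes at most $q$ queries, each of tolerance at least $1/q$. It *learns to error $\varepsilon$* if, given valid answers, with probability at least $2/3$ it outputs a Boolean $h$ with $\Pr[h\ne g]\le\varepsilon$.

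## 2 Characterization of learning with few negations

In this section we derive Theorem 1.5 from Theorems 1.2 and 1.3.

**Proof of Theorem 1.5(1).** Set
$$d=\min\Big\{k,\ 1+\big\lfloor\big(K2^{t+1}\sqrt k\log(1/\varepsilon)\big)^{2/3}\big\rfloor\Big\}=O(D).$$
The algorithm maintains a set $V$ of relevant variables, initially empty. In each round it determines
$$\mathbb E\big[g(x)\,\mathbf 1[x_V=\sigma]\,\chi_S(x)\big]$$
for all $\sigma\in\{0,1\}^V$ and all $S\subseteq[n]\setminus V$ with $|S|\le d$. This number is zero if $S$ contains an irrelevant variable, and it is always an integer multiple of $2^{-k}$. So one query of tolerance $2^{-k}/3$ determines it exactly. If it is nonzero for some nonempty $S$, the algorithm adds $S$ to $V$ and starts a new round. There are at most $k+1$ rounds.

After the last round, every restriction $g_\sigma$ is $d$-immune and has alternation less than $2^{t+1}$. Regard $g_\sigma$ as a function of exactly $k$ variables, some of which may be irrelevant. If $d=k$, then $g_\sigma$ is constant. Otherwise Theorem 1.2, applied to $g_\sigma$ or $1-g_\sigma$, shows that its less frequent value has probability at most $\varepsilon$.

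The queries with $S=\emptyset$ reveal the more frequent value of each $g_\sigma$. The hypothesis that predicts this value when $x_V=\sigma$ has error at most $\varepsilon$. The total cost is $2^{O(k)}n^{d+O(1)}$. ∎

**Proof of Theorem 1.5(2).** Put
$$\lambda=\min\{\lfloor\log(1/\varepsilon)\rfloor-1,\ \lfloor c_0k\rfloor\},\qquad d=\Big\lfloor\min\big\{c_0k,\ \big(10^{-5}(2^t-1)\lambda\sqrt k\big)^{2/3}\big\}\Big\rfloor .$$
For large $k$ we have $\lambda,d\ge1$ and $d=\Omega(D)$. Theorem 1.3 gives a $d$-immune function $g$ of $k$ variables that has density $\mu=2^{-\lambda}\ge2\varepsilon$ and is computable with $t$ NOT gates.

Choose $k$-element sets $S_1,\dots,S_P\subseteq[n]$ with pairwise intersections of size at most $d$. As in [DFTWW15], a greedy choice gives
$$P\ge\binom nd\Big/\binom kd^2\ge\Big(\frac{nd}{e^2k^2}\Big)^d=n^{\Omega(d)}.$$
Let $g_i$ be $g$ applied to the variables in $S_i$. The Fourier support of $g_i-\mu$ consists of subsets of $S_i$ of size greater than $d$, so these functions are orthogonal. Each has squared norm at most $\mu$. By Bessel's inequality, every $\psi$ satisfies
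$$\sum_i\langle\psi,g_i-\mu\rangle^2\le\mu\|\psi\|_2^2.\tag{1}$$

Call $\mathbb E[(1-\mu)\phi(x,0)+\mu\phi(x,1)]$ the *null answer* to $\phi$. Let the oracle give the null answer whenever it is valid. The true answer for $g_i$ differs from it by $\langle\phi(\cdot,1)-\phi(\cdot,0),g_i-\mu\rangle$. By (1), at tolerance at least $1/q$ the null answer is invalid for at most $2q^2$ targets.

Fix the coins of an algorithm of complexity $q$. For all but $2q^3$ targets it receives only null answers, and so outputs the same hypothesis $h$. We have
$$\Pr[h\ne g_i]=\mu+(1-2\mu)\mathbb E[h]-2\langle h,g_i-\mu\rangle .$$
If this is at most $\mu/2$, then $\langle h,g_i-\mu\rangle\ge\mu/4$ and $\|h\|_2^2=\mathbb E[h]\le3\mu/2$. By (1), this holds for at most $24$ indices $i$.

Averaging over the coins gives $2q^3+24\ge2P/3$. Hence $q=n^{\Omega(D)}$. ∎

## 3 Alternation and exact resilience

We prove the lower bound in Section 3.1. Sections 3.2 and 3.3 give the construction, and Section 3.4 bounds its distance from a monotone function.

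### 3.1 Immunity forces alternation: Proof of Theorem 1.2

Let $g$ be $d$-immune of density $0<\mu\le1/2$. Fix an integer $1\le\Delta\le n/2$ and put $N=n-\Delta$. Choose a random subcube by picking a uniform set $J$ of $\Delta$ free coordinates and a uniform assignment $z$ to the other $N$ coordinates. For $0\le j\le N$ define
$$\beta_j=\Pr\big[g\text{ is not constant on the subcube}\ \big|\ |z|=j\big],\qquad b_j=\binom Nj2^{-N}.$$

**Lemma 3.1.** $\sum_j\beta_j\le\Delta\cdot\mathrm{alt}(g)$.

*Proof.* Let $x^0<\dots<x^n$ be a uniformly random maximal chain. The interval $[x^j,x^{j+\Delta}]$ is distributed as the random subcube conditioned on $|z|=j$.

Fix the chain and a residue class of $j$ modulo $\Delta$. In each interval of this class on which $g$ is not constant, choose a point where $g$ differs from $g(x^j)$. These points and the endpoints of the intervals form a chain, with at least one change of value for each such interval. So each class contains at most $\mathrm{alt}(g)$ such intervals. Sum over the classes and take expectations. ∎

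To bound the same sum from below, we weight the levels by Krawtchouk polynomials. For $z\in\{0,1\}^N$ let
$$K_s(|z|)=\binom Ns^{-1/2}\sum_{|S|=s}\chi_S(z).$$
The functions $K_0,\dots,K_N$ form an orthonormal basis of the symmetric functions on $\{0,1\}^N$.

**Lemma 3.2.** *If $\Delta\ge(2n/d)\ln(2/\mu)$ and $0\le s\le d/4$, then $\sum_j\beta_jb_jK_s(j)^2\ge1/2$.*

*Proof.* On $\{0,1\}^n$, let $e_s=\sum_{|S|=s}\chi_S$ and $u=(g-\mu)e_s$. Every set in the Fourier support of $u$ has size greater than $d-s$. Since $g$ is Boolean,
$$(g-\mu)^2=\mu(1-\mu)+(1-2\mu)(g-\mu).$$
The polynomial $e_s^2$ has degree at most $d$, so it is orthogonal to $g-\mu$. Therefore $\|u\|_2^2=\mu(1-\mu)\binom ns$.

A fixed set of size $\ell$ avoids $J$ with probability $\pi_\ell=\binom N\ell/\binom n\ell$. Since $\pi_{\ell+1}\le(N/n)\pi_\ell$,
$$\pi_{d-s}\le(1-\Delta/n)^{d-2s}\pi_s\le e^{-\Delta d/(2n)}\pi_s\le\tfrac\mu2\,\pi_s.$$
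Let $\bar u$ be the average of $u$ over the random subcube. By Parseval's identity,
$$\mathbb E[\bar u^2]=\sum_S\hat u(S)^2\pi_{|S|}\le\frac\mu2\,\pi_s\cdot\mu\binom ns=\frac{\mu^2}2\binom Ns .$$

The average of $e_s$ over the subcube is $\binom Ns^{1/2}K_s(|z|)$, and $|g-\mu|\ge\mu$ everywhere. So whenever $g$ is constant on the subcube, $\bar u^2\ge\mu^2\binom NsK_s(|z|)^2$. It follows that $\sum_j(1-\beta_j)b_jK_s(j)^2\le1/2$. Since $\sum_jb_jK_s(j)^2=1$, the lemma follows. ∎

Next we show that these weights, taken together, put little mass on any one level.

**Lemma 3.3.** *For $2\le r\le N$ and every $j$, we have $b_j\sum_{s=0}^rK_s(j)^2=O(\sqrt{r/N})$.*

*Proof.* Fix $z$ of weight $j$, and obtain $z'$ by flipping each bit with probability $\delta=1/(2r)$. The indicator of level $j$ equals $\sum_sb_jK_s(j)K_s$. Hence
$$\Pr[|z'|=j]=b_j\sum_{s=0}^N(1-1/r)^sK_s(j)^2\ \ge\ \frac{b_j}4\sum_{s=0}^rK_s(j)^2 .$$
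Either the zeros or the ones of $z$ occupy $N'\ge N/2$ positions. Condition on the flips in the other positions. The left side is then at most the largest atom of $\mathrm{Bin}(N',\delta)$, which is $O((N'\delta(1-\delta))^{-1/2})=O(\sqrt{r/N})$. ∎

**Proof of Theorem 1.2.** Put $\lambda=\log(1/\mu)\ge1$. If $d<8\lambda$, then $d^{3/2}/(\lambda\sqrt n)<8$, and the claim follows from $\mathrm{alt}(g)\ge1$.

Otherwise take $\Delta=\lceil(2n/d)\ln(2/\mu)\rceil$, so that $\Delta\le4\lambda n/d\le n/2$. Take $r=\lfloor d/4\rfloor\ge2$. Summing Lemma 3.2 over $0\le s\le r$, and then applying Lemmas 3.3 and 3.1, gives
$$\frac{r+1}2\le O\big(\sqrt{r/N}\big)\sum_j\beta_j\le O\big(\sqrt{r/N}\big)\,\Delta\cdot\mathrm{alt}(g).$$
Thus $\mathrm{alt}(g)=\Omega(\sqrt{dn}/\Delta)=\Omega(d^{3/2}/(\lambda\sqrt n))$. ∎

### 3.2 A union of convex sets that is nearly immune

From now on $n$ is sufficiently large and $\mu=2^{-\lambda}$. In proving Theorem 1.3 we may assume
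$$\max\{\lambda,\log n\}\le d\le c_0n.\tag{2}$$
Indeed, if $d$ is smaller, replace it by $d'=\max\{\lambda,\lceil\log n\rceil\}$. Then $10^5(d')^{3/2}/(\lambda\sqrt n)\le1$, so the theorem for $d'$ gives a single convex set.

Put
$$w=100d,\qquad\gamma=\frac{4w}n,\qquad W=\big\{x:\ \big||x|-n/2\big|\le3\sqrt{dn}\big\}.$$
The window $W$ has at most $7\sqrt{dn}$ levels, and its points have weight at least $n/3$. By Hoeffding's inequality, $\Pr[x\notin W]\le2e^{-18d}\le2^{-12d}$.

We label the points of $W$ by numbers that can grow only slowly along chains, but that look independent to low-degree tests.

**Lemma 3.4.** *There is a random function $U:W\to[0,1]$ with the following properties.*

- *(a) Each $U(x)$ is uniformly distributed on $[0,1]$.*
- *(b) If $x\le y$, then $U(y)\le(1+\gamma)^{|y|-|x|}U(x)$.*
- *(c) Let $\varphi_j:[0,1]\to[0,1]$ be measurable functions, all with integral $\theta$. Put $h(x)=\varphi_{|x|}(U(x))$ on $W$ and $h=0$ elsewhere. Then*
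$$\mathbb E_U\big\|(h-\theta\mathbf 1_W)^{\le2d}\big\|_2^2\le4\cdot2^{-12d}.$$

*Proof.* Give each tuple $T\in[n]^w$ an independent exponential variable $E_T$ of rate $1$. Write $T\subseteq x$ if $x_i=1$ for every entry $i$ of $T$. Define
$$\tau(x)=\min_{T\subseteq x}E_T,\qquad U(x)=1-\exp\big(-|x|^w\tau(x)\big).$$
The variable $\tau(x)$ is exponential of rate $|x|^w$, which gives (a).

If $x\le y$, then $\tau(y)\le\tau(x)$ and
$$(|y|/|x|)^w\le(1+3/n)^{w(|y|-|x|)}\le(1+\gamma)^{|y|-|x|}.$$
Since $1-e^{-\kappa v}\le\kappa(1-e^{-v})$ for $\kappa\ge1$ and $v\ge0$, this gives (b).

For (c), first fix $x,y\in W$. Resample the variables $E_T$ with $T\subseteq x\wedge y$, and let $h'(y)$ be the new value at $y$. Then $h'(y)$ has the same law as $h(y)$ and is independent of $h(x)$. It equals $h(y)$ unless the minimum defining $\tau(y)$ is attained at a resampled tuple, either before or after the resampling. Each of these two events has probability $(|x\wedge y|/|y|)^w$. Hence
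$$\mathrm{Cov}_U(h(x),h(y))=\mathbb E\big[h(x)(h(y)-h'(y))\big]\le2\big(|x\wedge y|/|y|\big)^w.$$

Now let $y$ be uniform, and obtain $x$ by flipping each bit with probability $1/4$. Given $y\in W$, the weight $|x\wedge y|$ has law $\mathrm{Bin}(|y|,3/4)$. It exceeds $7|y|/8$ with probability at most $e^{-|y|/32}\le e^{-n/96}$.

Put $v=h-\theta\mathbf 1_W$. This function vanishes outside $W$, and $\mathbb E_U[v(x)]=0$ for every $x$. We have
$$\|v^{\le2d}\|_2^2\le4^d\sum_S2^{-|S|}\hat v(S)^2=4^d\,\mathbb E_{x,y}[v(x)v(y)].$$
Taking the expectation over $U$ gives at most $4^d\cdot2\big((7/8)^w+e^{-n/96}\big)$. Both terms in the parentheses are at most $2^{-14d}$, which proves (c). ∎

Let $B=\lfloor\lambda/(2\gamma)\rfloor$, so that $B\ge\lambda n/(1600d)$. Fix any partition of $W$ into *bands*, each consisting of at most $B$ consecutive levels. Put
$$\nu=\gamma\mu/2,\qquad\mu'=\mu+\nu/2.$$
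If $x$ lies $i$ levels above the bottom of its band, where $0\le i<B$, define
$$\mathrm{hi}(x)=\mu'(1+\gamma)^i,\qquad\mathrm{lo}(x)=\mathrm{hi}(x)-\mu'.$$
Then $\mathrm{lo}(x)\ge0$ and $\mathrm{hi}(x)\le\mu(1+\gamma)^B\le2^{-\lambda}e^{\lambda/2}\le1$. Define
$$A=\{x\in W:\mathrm{lo}(x)\le U(x)\le\mathrm{hi}(x)\},\qquad X=\{x\in A:U(x)<\mathrm{lo}(x)+\nu\}.$$
The points of $X$ are the ones we will be free to delete.

**Lemma 3.5.** *If any subset of $X$ is deleted from $A$, the remaining set meets every band in a convex set.*

*Proof.* Suppose that $x<y<z$ lie in one band and $x,z\in A$. It suffices to show that $y\in A\setminus X$. By Lemma 3.4(b),
$$U(y)\le(1+\gamma)^{|y|-|x|}\,\mathrm{hi}(x)=\mathrm{hi}(y).\tag{3}$$
With $\kappa=(1+\gamma)^{|z|-|y|}\ge1+\gamma$, the same property gives
$$U(y)\ge\frac{\mathrm{lo}(z)}\kappa=\mathrm{lo}(y)+\mu'\Big(1-\frac1\kappa\Big)\ge\mathrm{lo}(y)+\frac{\mu\gamma}{1+\gamma}\ge\mathrm{lo}(y)+\nu.\qquad∎$$

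Let $h_0=\mathbf 1_A-\frac12\mathbf 1_X$. At each point of $W$, the expectations of $h_0$ and $\mathbf 1_X$ over $U$ are $\mu$ and $\nu$ respectively. By Lemma 3.4(c) and Markov's inequality, with probability at least $1/2$ we have both
$$\|(h_0-\mu\mathbf 1_W)^{\le2d}\|_2\le4\cdot2^{-6d}\quad\text{and}\quad\|(\mathbf 1_X-\nu\mathbf 1_W)^{\le2d}\|_2\le4\cdot2^{-6d}.\tag{4}$$
Fix any $U$ for which (4) holds.

### 3.3 Making immunity exact: Proofs of Theorems 1.3 and 1.1

Let $M=\sum_{i\le d}\binom ni$. By (2), $M\le2^{n/100}$. For a real function $h$ on the cube, define its moment vector $\Phi(h)\in\mathbb R^M$ by
$$\Phi(h)_S=\sum_xh(x)\prod_{i\in S}x_i\qquad(|S|\le d).$$
We apply $\Phi$ to sets and points through their indicators. The monomials $\prod_{i\in S}x_i$ span the polynomials of degree at most $d$. So $h^{\le d}$ is the constant $\mu$ if and only if $\Phi(h)_S=2^{n-\lambda-|S|}$ for all $|S|\le d$. These target values are integers.

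The following lemma, proved in Appendix A, will absorb the error from rounding.

**Lemma 3.6.** *There are an antichain $Q$ and a subset $Q_0\subseteq Q$ with the following properties.*

- *(a) The set $\Gamma\supseteq Q$ of points comparable to some point of $Q$ has measure at most $2^{-n/4}$.*
- *(b) For every $v\in\{0,1,\dots,M\}^M$ there is $Q'\subseteq Q$ with $\Phi(Q')=\Phi(Q_0)+v$.*

We clear the region $\Gamma$ and insert $Q_0$, by setting
$$h_1=h_0\cdot(1-\mathbf 1_\Gamma)+\mathbf 1_{Q_0},\qquad X'=X\setminus\Gamma.$$
Then $h_1=1/2$ on $X'$, and $h_1$ is Boolean elsewhere. Both $|h_1-h_0|$ and $|\mathbf 1_{X'}-\mathbf 1_X|$ are at most $\mathbf 1_\Gamma$. Both $\mathbf 1_\Gamma$ and $1-\mathbf 1_W$ have $\ell_2$ norm at most $2^{-6d}$. Since $6\cdot2^{-6d}\le32^{-d}$, (4) gives
$$\|(h_1-\mu)^{\le2d}\|_2\le32^{-d},\qquad\|(\mathbf 1_{X'}-\nu)^{\le2d}\|_2\le32^{-d}.\tag{5}$$

**Claim 3.7.** *There is $h:\{0,1\}^n\to[0,1]$ that agrees with $h_1$ outside $X'$ and satisfies $h^{\le d}=\mu$.*

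*Proof.* Let $p$ have degree at most $d$ and $\|p\|_2=1$. By (2), $\nu=200d\mu/n\ge2\cdot4^{-d}$. By Bonami's inequality, $\|p^2\|_2\le3^d$. Since $p^2$ has degree at most $2d$, (5) gives
$$\mathbb E[\mathbf 1_{X'}p^2]\ge\nu-32^{-d}3^d\ge4^{-d}.$$
Hölder's inequality gives $\mathbb E[\mathbf 1_{X'}p^2]\le\mathbb E[\mathbf 1_{X'}|p|]^{2/3}\,\mathbb E[p^4]^{1/3}$. Hence $\mathbb E[\mathbf 1_{X'}|p|]\ge8^{-d}3^{-d}=24^{-d}$. Using (5) again,
$$\langle\mu-h_1,p\rangle\le32^{-d}\le\tfrac12\,\mathbb E[\mathbf 1_{X'}|p|].\tag{6}$$

Consider the compact set of polynomials $\mathcal K=\{b^{\le d}:|b|\le\frac12\mathbf 1_{X'}\}$, which is convex in the usual linear sense. The maximum of $\langle\cdot,p\rangle$ over $\mathcal K$ is the right side of (6). So no hyperplane strictly separates $(\mu-h_1)^{\le d}$ from $\mathcal K$, and this polynomial belongs to $\mathcal K$. Take $h=h_1+b$ for a corresponding $b$. ∎

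**Proof of Theorem 1.3.** The functions $h$ in Claim 3.7 form a nonempty polytope, cut out of $[0,1]^{X'}$ by $M$ linear equations. Let $h_2$ be a vertex. At most $M$ of its values lie strictly between $0$ and $1$. Put
$$A'=\{x\notin\Gamma:h_2(x)=1\}.$$
The function $h_2-\mathbf 1_{A'}-\mathbf 1_{Q_0}$ takes values in $[0,1]$ and is nonzero on at most $M$ points. So the vector $v=\Phi(h_2)-\Phi(A')-\Phi(Q_0)$ has entries in $[0,M]$. These entries are integers, because those of $\Phi(h_2)$ are.

Take $Q'$ from Lemma 3.6(b), and let $g$ be the indicator of the disjoint union $A'\cup Q'$. Then $\Phi(g)=\Phi(h_2)$, so $g$ is $d$-immune of density $\mu$.

It remains to count convex sets. The set $A'$ is obtained from $A$ by deleting part of $X$ and then intersecting with the complement of $\Gamma$. That complement is convex, since $\Gamma$ is the union of an up-set and a down-set. By Lemma 3.5, $A'$ meets each band in a convex set.

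A point of $Q'$ is incomparable to every other point of $A'\cup Q'$. So adding $Q'$ to one of these sets keeps it convex. The support of $g$ is therefore a union of as many convex sets as there are bands. Finally, we can choose the partition to have at most
$$\big\lceil7\sqrt{dn}/B\big\rceil\le\big\lceil10^5d^{3/2}/(\lambda\sqrt n)\big\rceil$$
bands. ∎

**Proof of Theorem 1.1.** By Theorems 1.2 and 1.6, a $d$-resilient function with $t$ NOT gates satisfies $2^{t+1}\ge d^{3/2}/(K\sqrt n)$. For large $n$ and $d\le c_0n$, the matching upper bound follows from Theorem 1.3 with $\lambda=1$, and Theorem 1.6. In the remaining cases take parity, which is $(n-1)$-resilient and needs at most $\log n+O(1)$ NOT gates. ∎

### 3.4 Staying close to a monotone function: Proof of Theorem 1.4

Take $\lambda=1$. Let $W_0$ consist of the lowest $L$ levels of one band. Since $\gamma L\le1/2$, every $x\in W_0$ has
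$$\mathrm{lo}(x)+\nu\le(1+\gamma)^L-1+\gamma\le3\gamma L.$$
So the set $Z=\{x\in W_0:U(x)<\mathrm{lo}(x)+\nu\}$ has expected measure at most $3\gamma L$. By Markov's inequality we may choose $U$ so that (4) holds and $Z$ has measure at most $12\gamma L$.

Construct $g$ as above, and let $f$ be the indicator of the up-set generated by $(A'\cap W_0)\cup Q'$. We claim that $f(y)=g(y)$ for all $y\in W_0\setminus(\Gamma\cup Z)$.

If $g(y)=1$, this is immediate. If $f(y)=1$, then $y\ge x$ for some $x\in A'\cap W_0$, because $y\notin\Gamma$. The calculation in (3) gives $U(y)\le\mathrm{hi}(y)$. Since $y\notin Z$, we get $y\in A\setminus X$, and so $y\in A'$. This proves the claim, and therefore
$$\Pr[f\ne g]\le12\gamma L+2^{-n/4}+\Pr[x\notin W_0].\tag{7}$$

*Part (1).* Let $W_0=\{x:||x|-n/2|\le\sqrt{n\ln n}\}\subseteq W$. If $W_0$ has more than $B$ levels, then $d\sqrt{(\log n)/n}=\Omega(1)$ and the distance bound is trivial. Otherwise make $W_0$ a band. This adds at most two bands to the partition, and hence $O(1)$ NOT gates to the circuit. Since $\Pr[x\notin W_0]\le2/n^2$, the right side of (7) is $O(d\sqrt{(\log n)/n})$.

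*Part (2).* Here $W$ fits in a single band, and we take $W_0=W$. The support of $g$ is convex, and $f_1=f$ is the indicator of the up-set that it generates. By convexity, $f_2=f_1-g$ is a monotone Boolean function. By (7),
$$\mathbb E[f_2]\le84\gamma\sqrt{dn}+2^{-n/4}+2^{-12d}=O(d^{3/2}/\sqrt n).\qquad∎$$

## 4 Conclusions

Approximate and exact resilience place different demands on a nearly monotone function. Approximate resilience of order close to $\sqrt n$ is possible with no negations. Exact resilience stops at order $\Theta(n^{1/3})$ for any fixed positive number of them. The same tradeoff gives the exponent, up to a constant factor, for SQ learning of juntas with few negations.

Our construction is probabilistic and gives no useful bound on circuit size. We leave open whether a polynomial-size circuit with one NOT gate can be resilient to order $n^{\Omega(1)}$.

## A The absorbing antichain: Proof of Lemma 3.6

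Choose an integer $j$ with $8M^4\le2^j<16M^4$. Given a point $y$, draw $u_1,\dots,u_j\in\{0,1\}^n$ independently and uniformly, and put $y_I=y\oplus\bigoplus_{i\in I}u_i$ for $I\subseteq[j]$. For every $S$,
$$\sum_{I\subseteq[j]}(-1)^{|I|}\chi_S(y_I)=\chi_S(y)\prod_{i=1}^j\big(1-\chi_S(u_i)\big).$$
This is zero for $S=\emptyset$. For any other $S$, it is zero with probability $1-2^{-j}$. So with probability at least $1-M2^{-j}$, the alternating sum vanishes for every polynomial of degree at most $d$. In that case
$$\sum_{|I|\text{ odd}}\Phi(y_I)-\sum_{|I|\text{ even},\ I\ne\emptyset}\Phi(y_I)=\Phi(y).\tag{8}$$
Call the family $(y_I)_{I\ne\emptyset}$ a *switch* for $y$. The two sums in (8) divide it into an odd half and an even half.

For each of the $M$ points $y$ of weight at most $d$, draw $2M^2$ switches, all independently. Let $Q$ consist of all their points. There are $R\le32M^7\le32\cdot2^{0.07n}$ of these, counted with multiplicity.

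The points are uniform and pairwise independent. Within one switch, this holds because two distinct nonzero vectors in $\mathbb F_2^j$ are linearly independent. Two independent uniform points are comparable or equal with probability at most $2(3/4)^n$, and $3/4<2^{-0.41}$. Consequently:

- the probability that (8) fails for some switch is at most $2M^3\cdot M2^{-j}\le1/4$;
- the probability that two of the points are comparable or equal is at most $R^2(3/4)^n=o(1)$;
- the expected measure of $\Gamma$ is at most $2R(3/4)^n=o(2^{-n/4})$.

So there is an outcome in which every switch satisfies (8), the points are distinct and form an antichain, and (a) holds. Fix such an outcome.

For each $y$, put into $Q_0$ the even halves of $M^2$ of its switches and the odd halves of the other $M^2$. By (8), replacing the chosen half of a switch by its other half changes the moment vector by $\Phi(y)$ in the first case and by $-\Phi(y)$ in the second. We can therefore add to $\Phi(Q_0)$ any integer combination $\sum_{|y|\le d}k_y\Phi(y)$ with all $|k_y|\le M^2$.

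Finally, identify a point $y$ with its set of ones. By inclusion–exclusion, the unit vector in coordinate $S$ equals $\sum_{y\subseteq S}(-1)^{|S|-|y|}\Phi(y)$. So every $v\in\{0,\dots,M\}^M$ equals $\sum_{|y|\le d}k_y\Phi(y)$, where
$$k_y=\sum_{S\supseteq y,\ |S|\le d}(-1)^{|S|-|y|}v_S .$$
These coefficients are integers of absolute value at most $M^2$, which proves (b). ∎
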